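# Robust Sensor Design over All Measurable Signaling Rules: The Long-Run Value for Stable Plants with Unknown Attackers and Stealthy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin and Başar computed the best linear-plus-noise signaling rule for a sensor facing a linear quadratic Gaussian controller of unknown, possibly malicious, type. We remove the restriction on the rule and determine the long-run value of their game. We assume finitely many types, a stable plant, a regular Kalman filter, and that some input affects some measurement. Measurements may be noisy and partial, and other inputs may be invisible to the sensor.

As the horizon grows, the optimal worst-case cost per stage over all measurable rules converges to the value of one semi-definite program, whose size does not depend on the horizon. This holds when the follower's optimality tolerance vanishes slowly and ties favor the sensor. If the incentive constraints of the program are strictly feasible, it holds for every vanishing tolerance and every tie-breaking. In a family of six-state plants, the value is below the best linear-plus-noise value by an arbitrarily large factor, although linear-plus-noise rules are optimal there against each type separately.

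## I. Introduction

An attacker who takes over a feedback loop still depends on the sensor for information. The sensor can therefore limit the damage by choosing what to disclose. Two difficulties stand in its way: it does not know the objective of whoever closes the loop, and it does not see the inputs, except through their effect on its measurements.

The underlying model is Bayesian persuasion [2], whose Gaussian quadratic case was solved in [3] and extended to Gauss–Markov sources in [4]. In [1], Sayin and Başar considered a controlled plant and the worst case over finitely many types of controller. Their main theorem gives the Stackelberg value within the class of *linear-plus-noise* rules. As their overview [5] explains, optimality among all measurable rules was established for communication problems, whereas the results for control problems concern linear rules. The continuous-time model of [6] also prescribes a linear form for the signal.

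Under a linear-plus-noise rule, the follower can subtract the effect of its own inputs from the signal. Every type then receives the same information, whatever it does. General rules offer two further instruments, both known from other models. A sender who observes the receiver's actions can threaten to stop informing it, as in the finite models of [7]–[9]. A sender who can ask for the receiver's type can offer a menu of signals [10]–[12], subject to Myerson's honesty and obedience constraints [13].

Neither instrument is directly available in the game of [1]. The follower has no reporting channel, and its inputs are seen only through the plant and in noise. Some input sequences may leave no trace at all, as with the undetectable attacks of [14]. An attacker can thus imitate another type in everything the sensor sees, and use the information it obtains to drive the invisible inputs.

In this paper we characterize the long-run value in the presence of all these effects. Under Assumptions A1–A3 below (a stable plant, a nonzero input-output map, and a regular Kalman filter), our contributions are as follows.

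- We show that the best combination of impersonation and stealthy deviation has a cost that is *linear* in a finite lifted covariance matrix. We describe the closure of the set of these matrices exactly by linear matrix inequalities.
- We prove that one semi-definite program (SDP) gives the limiting value per stage over all measurable rules, for near-optimal followers who break ties in the sensor's favor (Theorem 1). Under strict feasibility, the tie-breaking is irrelevant. Rules approaching the value are explicit.
- We solve two families of examples. In the first, separating the types improves on the value in [1] by an unbounded factor. In the second, impersonation makes the value exceed every known-type value by an unbounded factor.

Our theorem is asymptotic. For a fixed horizon, or for a plant that is not stable, it does not replace the result of [1].

Section II states the game, and Section III develops the SDP and the main theorem. Section IV gives a test for strict feasibility, Section V contains the examples, and Section VI concludes. Appendix A credits the techniques we borrow, and the other appendices contain the proofs.

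*Notation:* A prime denotes transposition, $\dagger$ the Moore–Penrose inverse, and $\succeq$ the semi-definite order. We write $\|x\|_Q^2=x'Qx$. A matrix is *Schur* if its spectral radius is less than one. For a process on $\kappa$ stages, $\bar{\mathbb E}\,a:=\kappa^{-1}\sum_{k=1}^\kappa\mathbb E\,a_k$. Its *power* is $\bar{\mathbb E}\|a\|^2$, and it is *negligible* if its power tends to zero as $\kappa\to\infty$.

## II. Problem Formulation

As in [1], the plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k=1,\dots,\kappa,$$
with $x_k\in\mathbb R^m$, $u_k\in\mathbb R^r$ and $y_k\in\mathbb R^n$. The vectors $x_1,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_1,\Sigma_w,\Sigma_v$.

Let $x^o,y^o$ be the state and measurements under zero input. Then $x=x^o+\mathcal Bu$, where $(\mathcal Bu)_k=\sum_{l<k}A^{k-1-l}Bu_l$.

The Kalman estimate $\bar x_k=\mathbb E\{x_k^o|y^o_{1:k}\}$ has error covariance $P_k^f$ and innovation covariance $S_k$. With $\bar x_0=0$, it satisfies
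$$\nu^o_k=S_k^{-1/2}(y^o_k-CA\bar x_{k-1}),\qquad \bar x_k=A\bar x_{k-1}+L_k\nu_k^o, \tag{1}$$
where the $\nu_k^o$ are independent standard Gaussian vectors. We assume the following throughout.

- **A1.** $A$ is Schur.
- **A2.** $CA^\ell B\neq0$ for some $\ell\ge0$.
- **A3.** Each $S_k$ is nonsingular, and $(S_k,L_k,P^f_k)\to(S,L,P^f)$, with $S$ nonsingular and $(I-LS^{-1/2}C)A$ Schur.

Given A1, Assumption A3 holds whenever $\Sigma_v\succ0$. It also holds for perfect measurements with $\Sigma_1,\Sigma_w\succ0$. We assume nothing about the zeros or the invertibility of $(A,B,C)$.

Let $\mathcal W$ be the causal linear map $y^o\mapsto\nu^o$ in (1). By A1 and A3, both $\mathcal W$ and $\mathcal W^{-1}$ have $\ell^2$ gains bounded uniformly in $\kappa$. We also have $LL'=AP^fA'+\Sigma_w-P^f$. Let $\Sigma^o$ solve $\Sigma^o=A\Sigma^oA'+\Sigma_w$.

### A. Defense Model

The sensor commits to a rule $s_k=\eta_k(y_{1:k},\theta)$. Here the $\eta_k$ are arbitrary Borel maps into a Euclidean space, and $\theta$ is an independent private random seed. The dimension of the signal is immaterial, since Euclidean spaces are Borel isomorphic. This class contains the linear-plus-noise rules of [1].

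### B. Attack Model

The follower has a private type $i\in\{1,\dots,N\}$, where type 1 is the legitimate controller. It knows $\eta$ and chooses Borel maps $u_k=\gamma_k(s_{1:k})$ to minimize
$$U_C^i(\eta,\gamma)=\sum_{k=1}^\kappa\mathbb E\big\{\|x_{k+1}\|^2_{Q^i}+\|u_k\|^2_{R^i}\big\},\qquad Q^i\succeq0,\quad R^i\succ0 .$$

### C. Game Model

Against type $i$, the sensor pays $U_S^i(\eta,\gamma)$, defined in the same way with weights $Q_S^i,R_S^i\succeq0$. The model of [1] has $Q_S^i=Q^1$, $R_S^1=R^1$, and $R_S^i=0$ for $i>1$. The worst distribution over types gives the cost $\max_iU_S^i$.

A general rule need not admit a best response, nor a unique one. For $\varepsilon>0$, we therefore let $\mathcal R^i_\varepsilon(\eta)$ be the set of strategies whose cost to type $i$ is within $\varepsilon\kappa$ of its infimum.

**Definition (Values of the Game).** The optimistic and pessimistic values per stage are
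$$\underline V_\kappa(\varepsilon)=\frac1\kappa\inf_\eta\max_i\inf_{\gamma\in\mathcal R^i_\varepsilon(\eta)}U^i_S(\eta,\gamma),\qquad
\overline V_\kappa(\varepsilon)=\frac1\kappa\inf_\eta\max_i\sup_{\gamma\in\mathcal R^i_\varepsilon(\eta)}U^i_S(\eta,\gamma).$$

## III. Robust Sensor Design Framework

We first compute what a follower gains from invisible inputs. We then describe the behaviors that the sensor can offer, show that every rule leads in the limit to an incentive-compatible menu of them, and implement such menus.

### A. Stealthy Deviations

A *trajectory* is a square-summable sequence $z=(x_t,u_t)_{t\ge0}$ with $x_{t+1}=Ax_t+Bu_t$. Put
$$\langle z,\tilde z\rangle_i=\sum_{t\ge0}\big(x_t'Q^i\tilde x_t+u_t'R^i\tilde u_t\big),\qquad \|z\|_i^2=\langle z,z\rangle_i .$$
The *stealthy* trajectories form the closed subspace
$$\mathcal N=\{z:\ x_0=0,\ Cx_t=0\text{ for all }t\}.$$
On $\mathcal N$, the norm $\|\cdot\|_i$ is equivalent to the $\ell^2$ norm, because $A$ is Schur and $R^i\succ0$. Hence there is a bounded linear map $\Pi_i$ from trajectories to $\mathcal N$ such that $z-\Pi_iz$ is $\langle\cdot,\cdot\rangle_i$-orthogonal to $\mathcal N$. It satisfies
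$$\min_{d\in\mathcal N}\|z+d\|_i^2=\|z-\Pi_iz\|_i^2=\|z\|_i^2-\|\Pi_iz\|_i^2. \tag{2}$$

To compute the last term, let $\mathcal V$ be the subspace of initial states of trajectories with $Cx_t\equiv0$. For $x\in\mathcal V$, those starting at $x$ form a translate of $\mathcal N$. Exactly one of them minimizes $\|\cdot\|_i$, and it depends linearly on $x$. Its tails are again minimizers, so it is generated by a feedback $u_t=F_ix_t$. Write its cost as $x'Z_ix$, with $Z_i$ symmetric.

Let $A_i=A+BF_i$ on $\mathcal V$, and let $A_i,F_i,Z_i$ vanish on $\mathcal V^\perp$. Then $A_i$ is Schur. Let the columns of $G_i$ be a basis of $\{u:Bu\in\mathcal V\}$, possibly empty, normalized by
$$G_i'(R^i+B'Z_iB)G_i=I .$$
These are standard objects: $\mathcal V$ is the largest stabilizability subspace in $\ker C$ [15], and $F_i,Z_i$ solve a linear quadratic problem on it.

We attach to a trajectory one costate for each type,
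$$q_t^i=\sum_{l\ge0}(A_i')^l\big(Q^ix_{t+1+l}+F_i'R^iu_{t+1+l}\big).$$
Its *lift* is $\xi_t=(x_t,u_t,q_t^1,\dots,q^N_t)$, and its *Gramian* is $X(z)=\sum_t\xi_t\xi_t'$. The lift depends boundedly on $z$ in $\ell^2$. Define matrices $\mathsf E,\mathsf F,\mathsf G_i$ by
$$\begin{aligned}
\mathsf E\xi&=\big(x,\ (Q^ix+F_i'R^iu+A_i'q^i)_{i=1}^N\big),\\
\mathsf F\xi&=\big(Ax+Bu,\ (q^i)_{i=1}^N\big),\\
\mathsf G_i\xi&=G_i'(R^iu+B'q^i).
\end{aligned}$$
The state and costate recursions together read
$$\mathsf E\xi_{t+1}=\mathsf F\xi_t. \tag{3}$$

**Lemma 1 (Gain from Stealthy Deviations).** *For every trajectory $z$,*
$$\|\Pi_iz\|_i^2=\operatorname{Tr}\{\mathsf G_iX(z)\mathsf G_i'\}.$$
*If $z$ is absolutely summable, then so is $\Pi_iz$.*

### B. Plans and Their Gramians

We treat matrix-valued trajectories column by column, adding up Gramians and inner products. A *plan* is a pair $(P,h)$ such that $P\succeq P^f$, the matrix-valued trajectory $h=(h^x_t,h^u_t)_{t\ge0}$ is absolutely summable, and
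$$h_0^x(h_0^x)'=APA'+\Sigma_w-P. \tag{4}$$
Here $P$ represents the error covariance left to the follower. The sequence $h$ is the response of the follower's estimate and input to one stage's news.

Let $W(X)=\mathsf EX\mathsf E'-\mathsf FX\mathsf F'$, with leading $m\times m$ block $W_{11}(X)$. Define
$$\Psi=\big\{(P,X):\ P\succeq P^f,\ X\succeq0,\ W(X)\succeq0,\ W_{11}(X)=APA'+\Sigma_w-P\big\}.$$
With $X_{xx},X_{uu}$ denoting the state and input blocks of $X$, define the linear functions
$$\begin{aligned}
c^i(P,X)&=\operatorname{Tr}\{Q^i(P+X_{xx})\}+\operatorname{Tr}\{R^iX_{uu}\},\\
g^i(X)&=\operatorname{Tr}\{\mathsf G_iX\mathsf G_i'\},\\
J^i(P,X)&=c^i(P,X)-g^i(X).
\end{aligned}$$
Define $c_S^i$ like $c^i$, with the weights $Q_S^i,R_S^i$. Thus $c^i$ is the cost per stage of obeying a plan, and $J^i$ is the cost after the best stealthy deviation from it.

**Proposition 1 (A Necessary and Sufficient Condition).** *A pair $(P,X)$ belongs to $\Psi$ if and only if there are plans $(P,h)$ with $X(h)$ arbitrarily close to $X$. If also $g^i(X)=0$ for a given $i$, these plans can be chosen with $\Pi_ih=0$.*

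### C. The Semi-Definite Program

A *menu* consists of pairs $(P^j,X^j)\in\Psi$ for $j=1,\dots,N$. We add the fixed item $(P^0,X^0)=(\Sigma^o,0)$, which represents silence and comes from the plan $h^0=0$. Consider
$$\begin{aligned}
\mu^*=\min_{\text{menus}}\ &\max_{1\le i\le N}c_S^i(P^i,X^i)\\
\text{s.t. }\ &c^i(P^i,X^i)\le J^i(P^j,X^j),\qquad 1\le i\le N,\ \ 0\le j\le N.
\end{aligned} \tag{5}$$
This is an SDP in $N$ matrices of order $m$ and $N$ matrices of order $(N+1)m+r$. Its constraints have three meanings:

- For $j=i$, they say $g^i(X^i)=0$, so type $i$ has no profitable stealthy deviation from its own item.
- For $j=0$, they say that type $i$ weakly prefers its item to silence.
- For the other $j$, they exclude impersonation followed by a stealthy deviation.

We call (5) *strictly feasible* if some feasible menu satisfies all the scalar inequalities with $j\ne i$ strictly. The matrix inequalities need not be strict.

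**Proposition 2 (Every Rule Leads to a Menu).** *Let $\kappa\to\infty$ along any sequence, and let $\varepsilon_\kappa\to0$. For each horizon, take any rule $\eta$ and any $\gamma^j\in\mathcal R^j_{\varepsilon_\kappa}(\eta)$, $j=1,\dots,N$. Then there is a menu feasible in (5) such that, along a subsequence,*
$$U_S^j(\eta,\gamma^j)/\kappa\to c_S^j(P^j,X^j)\qquad\text{for all }j.$$

### D. The Signaling Rule

Fix plans $(P^j,h^j)$ for $j=1,\dots,N$, and a vector $b$ with $CA^\ell Bb\ne0$. Divide the horizon into blocks of $T=\lceil\sqrt\kappa\rceil$ stages, the last possibly shorter. Take $\kappa$ large enough that $T\ge\ell+2$. Let $\underline k=T\lfloor(k-1)/T\rfloor$ be the last stage before the block containing $k$.

The signal $s_k\in\mathbb R^r$ is a recommended input. The sensor computes the innovations that would result if its recommendations were followed:
$$\nu=\mathcal W(y-C\mathcal Bs).$$
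The rule $\eta^\kappa$ has three parts.

1. **Selection.** In the first block, send $s_k=0$. Select the index $\hat\jmath\in\{1,\dots,N\}$ that minimizes $\|y_{\ell+2}-j\kappa^{1/4}CA^\ell Bb\|$, taking the smallest in case of a tie.

2. **Review.** At the last stage $t$ of each block, raise an alarm if
$$\sum_{k\le t}(\|\nu_k\|^2-n)>\kappa^{2/3}. \tag{6}$$
After an alarm, send $s_k=0$ until the end.

3. **Recommendation.** In each block after the first, if no alarm has been raised, use plan $(P,h)=(P^{\hat\jmath},h^{\hat\jmath})$. Put $\tilde P=P-P^f$, $Y=A\tilde PA'+LL'$ and $M=h^x_0$. At the first stage $k$ of the block, use a fresh private Gaussian vector of mean zero and covariance $\tilde P$ in place of $\tilde e_{k-1}$. With private standard Gaussian vectors $\vartheta_k$, compute
$$\begin{aligned}
a_k&=A\tilde e_{k-1}+L\nu_k,&
\zeta_k&=M'Y^\dagger a_k+(I-M'Y^\dagger M)^{1/2}\vartheta_k,\\
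\tilde e_k&=a_k-M\zeta_k,&
s_k&=\sum_{0\le t<k-\underline k}h^u_t\,\zeta_{k-t}.
\end{aligned} \tag{7}$$

The square root exists because (4) gives $MM'=Y-\tilde P\preceq Y$.

The *compliant strategy* of type $i$ is $u_1=i\kappa^{1/4}b$ and $u_k=s_k$ for $k>1$.

**Proposition 3 (Implementing a Menu).** *Suppose that $\Pi_jh^j=0$ for $j=1,\dots,N$, and put $X^j=X(h^j)$. Under the rules $\eta^\kappa$, the following hold for each type $i$.*

*(a) The compliant strategy gives $U_C^i/\kappa\to c^i(P^i,X^i)$ and $U_S^i/\kappa\to c_S^i(P^i,X^i)$.*

*(b) $\liminf_\kappa\inf_\gamma U_C^i/\kappa\ge\min_{0\le j\le N}J^i(P^j,X^j)$.*

*(c) Suppose that this minimum is attained only at $j=i$. If $\varepsilon_\kappa\to0$, then every sequence of strategies in $\mathcal R^i_{\varepsilon_\kappa}(\eta^\kappa)$ gives $U_S^i/\kappa\to c_S^i(P^i,X^i)$.*

### E. The Value of the Game

**Theorem 1 (Computing the Long-Run Value).** *Under A1–A3, the minimum in (5) is attained, and the following hold.*

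*(i) For every positive sequence $\varepsilon_\kappa\to0$, we have $\liminf_\kappa\underline V_\kappa(\varepsilon_\kappa)\ge\mu^*$.*

*(ii) For every fixed $\varepsilon>0$, we have $\limsup_\kappa\underline V_\kappa(\varepsilon)\le\mu^*$. Consequently, $\underline V_\kappa(\varepsilon_\kappa)\to\mu^*$ whenever $\varepsilon_\kappa\to0$ slowly enough.*

*(iii) If (5) is strictly feasible, then for every positive sequence $\varepsilon_\kappa\to0$,*
$$\lim_\kappa\underline V_\kappa(\varepsilon_\kappa)=\lim_\kappa\overline V_\kappa(\varepsilon_\kappa)=\mu^*.$$

*The upper bounds are approached by rules of the form given in Section III-D.*

Let $\mu_\kappa^{\rm lin}$ denote the linear-plus-noise value computed in [1, Theorem 1 and Corollary 4]. Part (i) gives $\mu^*\le\liminf_\kappa\mu^{\rm lin}_\kappa/\kappa$. Section V shows that the ratio between the two can be arbitrarily large.

A rule is obtained in three steps:

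- Compute $\mathcal V$, the matrices $F_i,A_i,G_i$, and the Kalman filter.
- Solve (5). For part (iii), mix the solution with a small multiple of a strictly feasible menu.
- Convert the Gramians into plans as in Appendix C, and run (6)–(7).

## IV. The Role of the Measurements

Strict feasibility holds if the sensor can tell the types apart when each uses its own optimal regulator. Let $K^j$ be the stabilizing infinite-horizon optimal gain for $(A,B,Q^j,R^j)$, and put $K^0=0$.

**Corollary 1.** *Assume A1–A3. If the $N+1$ sequences*
$$\big(C(A-BK^j)^tL\big)_{t\ge0},\qquad j=0,\dots,N,$$
*are pairwise distinct, then (5) is strictly feasible, and Theorem 1(iii) applies. Under perfect measurements with $\Sigma_1,\Sigma_w\succ0$, it suffices that $BK^1,\dots,BK^N$ be nonzero and distinct.*

This test is not necessary. In the first example below it fails, yet (5) is strictly feasible. That example also shows how much can depend on A2. When A2 fails, $y=y^o$, so all types receive the same signals under every rule.

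## V. Illustrative Examples

Fix $0<\rho\le1/2$ and $a\in\{-1/2,1/2\}$. Put $\sigma=1+\rho^2$ and
$$\alpha_1=(-1/\sigma,\,0)',\qquad\alpha_2=\big(a,\,1/(2\rho)\big)',\qquad\alpha_3=\big(a,\,-1/(2\rho)\big)'.$$
The state is $(\phi,f^1,f^2,f^3,p)\in\mathbb R^6$, with $\phi\in\mathbb R^2$. There are two inputs, and
$$\phi_{k+1}=w^\phi_k,\qquad f^i_{k+1}=u_{k,1}-\sigma\alpha_i'\phi_k,\qquad p_{k+1}=u_{k,2}+w^p_k,\qquad y_k=(\phi_k,p_k).$$
The noises, $\phi_1$ and $p_1$ are standard Gaussian, and $f_1^i=0$. Assumptions A1–A3 hold, with $P^f=0$.

Type $i\in\{1,2,3\}$ has stage cost $(f^i_{k+1})^2+\rho^2\|u_k\|^2$, and the sensor has the objective of [1]. The first input is invisible. The second is visible, but moves a state that appears in nobody's cost.

For any rule and strategy, let $\hat\phi_k=\mathbb E\{\phi_k|s_{1:k}\}$ and $H=\bar{\mathbb E}\,\hat\phi\hat\phi'$, so that $0\preceq H\preceq I$. Completing the square gives
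$$U_C^i/\kappa=\sigma^2\|\alpha_i\|^2-\sigma\alpha_i'H\alpha_i+\sigma\bar{\mathbb E}(u_{k,1}-\alpha_i'\hat\phi_k)^2+\rho^2\bar{\mathbb E}u_{k,2}^2. \tag{8}$$
Since the first input does not affect the signals, a best response has $u_{k,1}=\alpha_i'\hat\phi_k$. The sensor's costs per stage against types 2 and 3 are then, respectively,
$$1+(2a+a^2)H_{11}\pm\frac{1+a}{\rho}H_{12}+\frac{H_{22}}{4\rho^2}. \tag{9}$$
Every $0\preceq H\preceq I$ is produced by some linear-plus-noise rule [1, Proposition 1]. Thus no measurable rule improves on that class against a single known type.

**Example 1 ($a=-1/2$: separating the types gains an unbounded factor).** Under a linear-plus-noise rule, $H$ is the same for all types. The average of the two costs in (9) is then at least $1-\frac34H_{11}\ge\frac14$. Revealing only the first entry of $\phi_k$ gives $1/4$ against both attackers, and $\rho^2/\sigma\le1/4$ against type 1. Hence $\mu_\kappa^{\rm lin}=\kappa/4$ at every horizon.

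Now take the unit vectors
$$e_1=(1,0)',\qquad e_2=(1,-\rho)'/\sqrt\sigma,\qquad e_3=(1,\rho)'/\sqrt\sigma .$$
Plan $j$ reveals $e_j'\phi_k$. It has one column, with initial state $(e_j,0,0,0,0)$, first input $(\alpha_j'e_j,0)$, and zero inputs afterward. Equation (4) determines $P^j\succeq0$.

The stealthy trajectories are those that start at zero and do not use the second input. With $e_0=0$, this gives
$$J^i(P^j,X^j)=\sigma^2\|\alpha_i\|^2-\sigma(\alpha_i'e_j)^2,\qquad g^i(X^i)=0,\qquad c_S^i(P^i,X^i)=\rho^2/\sigma .$$
The values of $(\alpha_i'e_j)^2$ are:

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=1$ | $0$ | $\sigma^{-2}$ | $\sigma^{-3}$ | $\sigma^{-3}$ |
| $i=2$ | $0$ | $1/4$ | $\sigma^{-1}$ | $0$ |
| $i=3$ | $0$ | $1/4$ | $0$ | $\sigma^{-1}$ |

Each row has its unique maximum at $j=i$, so the menu is strictly feasible. By (8), no rule costs less than $\rho^2/\sigma$ per stage against type 1. Therefore
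$$\mu^*=\frac{\rho^2}{1+\rho^2},\qquad\frac{\mu_\kappa^{\rm lin}/\kappa}{\mu^*}=\frac{1+\rho^2}{4\rho^2}\to\infty\quad\text{as }\rho\to0.$$
In the limit, the sensor attains the optimal cost of the system without attacks, under any tie-breaking, although it never sees the input that causes the damage. If the measurement of $p$ is removed, $H$ is common to all types under every rule, and the value returns to $1/4$.

**Example 2 ($a=1/2$: impersonation costs an unbounded factor).** A known attacker of type 2 or 3 can be shown $(1,\mp3\rho)\phi_k$. By (9), this costs the sensor $9\rho^2/(1+9\rho^2)$ per stage. A known type 1 costs $\rho^2/\sigma$. Nevertheless, $\mu^*=1$.

To see this, let $H^{(2)},H^{(3)}$ arise from $\varepsilon_\kappa$-best responses of the two attackers, with $\varepsilon_\kappa\to0$. Each attacker can copy the other's second input and optimize its own first input. Adding the two resulting inequalities from (8) gives
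$$H^{(2)}_{12}\ge H^{(3)}_{12}-o(1).$$
By (8), each attacker's first input differs negligibly from $\alpha_i'\hat\phi_k$, so (9) holds up to $o(1)$. The two sensor costs therefore sum to at least $2-o(1)$. Silence attains the cost 1, and Theorem 1 gives $\mu^*=1$. Thus the value of (5) is not determined, even within a constant factor, by the known-type values.

## VI. Concluding Remarks

Under A1–A3, and with ties treated as in Theorem 1, the long-run robust sensor design problem over all measurable rules reduces to one finite SDP. Gaussian linear filters suffice to generate the recommendations. Nonlinearity is needed only to select a filter and to switch it off.

We have not obtained a rate of convergence, nor the pessimistic value when strict feasibility fails. Plants that are not stable also remain open, including the integrators in the numerical study of [1]. For such plants the cost of silence can grow faster than the horizon, and our estimates of the terminal and false-alarm costs do not apply.

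## Appendix A. Novelty Relative to Earlier Work

The reduction in [1] uses one sequence of posterior covariances, common to all types, together with certainty-equivalent responses. Both features can fail for general rules. Program (5) instead assigns information and behavior to each type, and uses the costates to price all invisible deviations. The new steps are this finite description, the converse in Proposition 2, and the reduction of arbitrary deviations to stealthy trajectories in Appendix E.

Several ingredients are borrowed.

- The Gaussian splitting in (7) is a stationary form of [1, Proposition 1].
- Statistical review followed by punishment goes back to Radner [16]. The role of undetectable deviations in repeated games was developed by Lehrer [17].
- Tests on residuals that force a deviation to have vanishing power appear in [18].
- Communication through the plant is studied in [19].
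- Proposition 1 adapts the description of Gramians by semi-definite cones in [20] to a mixed forward and backward recursion with prescribed initial covariance. Its factorization step is the one used in [21].
- Carrying a follower's costate in the leader's problem is classical [22].

## Appendix B. Proof of Lemma 1

We construct a Wold-type orthonormal basis of $\mathcal N$. The one-stage delay $\mathsf S$ maps $\mathcal N$ isometrically into itself. An element of $\mathcal N$ lies in $\mathsf S\mathcal N$ exactly when its first input is zero.

For a column $g$ of $G_i$, let $n^g\in\mathcal N$ start with $x_0=0$ and $u_0=g$, and continue from $Bg\in\mathcal V$ with the feedback $F_i$. The normalization of $G_i$ makes the $n^g$ orthonormal. Optimality of the continuation makes them orthogonal to $\mathsf S\mathcal N$. Hence the family $\{\mathsf S^tn^g\}_{t,g}$ is orthonormal.

The family is also complete. The first input of any $d\in\mathcal N$ satisfies $Bu_0\in\mathcal V$, so $d$ is a combination of the $n^g$ plus an element of $\mathsf S\mathcal N$. If $d$ is orthogonal to the whole family, induction gives $d\in\bigcap_t\mathsf S^t\mathcal N=\{0\}$.

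For any trajectory $z$,
$$\langle\mathsf S^tn^g,z\rangle_i=g'R^iu_t+\sum_{l\ge0}(A_i^lBg)'\big(Q^ix_{t+1+l}+F_i'R^iu_{t+1+l}\big)=g'(R^iu_t+B'q^i_t).$$
Thus the coordinates of $\Pi_iz$ are the entries of the vectors $\mathsf G_i\xi_t$, and Parseval's identity gives the formula.

If $z$ is absolutely summable, so are these coordinates, because $A_i$ is Schur. The $n^g$ decay geometrically, so $\Pi_iz$ is absolutely summable. ∎

## Appendix C. Proof of Proposition 1

For any trajectory, (3) telescopes to
$$W(X(z))=(\mathsf E\xi_0)(\mathsf E\xi_0)'\succeq0,\qquad W_{11}(X(z))=x_0x_0'. \tag{10}$$
Hence every plan gives a point of the closed set $\Psi$.

Conversely, let $(P,X)\in\Psi$, and put $\Xi=X^{1/2}$ and $W=W(X)$. The matrices $[\mathsf F\Xi,\ W^{1/2}]$ and $[\mathsf E\Xi,\ 0]$ have the same product with their own transposes. They therefore differ by an orthogonal right factor. Its first block row $[\Phi,\ \Lambda]$ satisfies
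$$\mathsf F\Xi=\mathsf E\Xi\Phi,\qquad W^{1/2}=\mathsf E\Xi\Lambda,\qquad\Phi\Phi'+\Lambda\Lambda'=I.$$
The matrices $\Phi^t(\Phi')^t$ decrease to a limit $\Theta\succeq0$ with $\Phi\Theta\Phi'=\Theta$. Moreover,
$$\sum_{t<\tau}\Phi^t\Lambda\Lambda'(\Phi')^t=I-\Phi^\tau(\Phi')^\tau ,$$
so $\Phi^t\Lambda\to0$.

For an integer $\tau\ge1$, define
$$\tilde\xi_t=\Xi\Phi^t\big[\Lambda,\ \tau^{-1/2}\Theta^{1/2}\big]\quad(t<\tau),\qquad\tilde\xi_t=0\quad(t\ge\tau).$$
As $\tau\to\infty$,
$$\sum_t\tilde\xi_t\tilde\xi_t'=\Xi\big(I-\Phi^\tau(\Phi')^\tau+\Theta\big)\Xi\to X.$$
The sequence $\tilde\xi$ satisfies (3) except at $t=\tau-1$. There the defect is $\mathsf F\tilde\xi_{\tau-1}$, which tends to zero.

Let $M_0$ consist of the first $m$ rows of $\Xi\Lambda$. These are also the first $m$ rows of $W^{1/2}$, so $M_0M_0'=W_{11}(X)$. Let $h$ be the trajectory with initial state $[M_0,\ 0]$ and with the inputs of $\tilde\xi$. These inputs have finite support, so $(P,h)$ is a plan.

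We compare the lift of $h$ with $\tilde\xi$. The state difference obeys a stable forward recursion, driven by an initial error $O(\tau^{-1/2})$ and by the single defect. It therefore tends to zero in $\ell^2$. Each costate difference obeys a stable backward recursion, driven by the state difference and by the same defect. It also tends to zero in $\ell^2$. Hence $X(h)\to X$.

Finally, suppose $g^i(X)=0$. Lemma 1 gives $\Pi_ih\to0$ in $\ell^2$. The trajectory $h-\Pi_ih$ is absolutely summable, has the same initial state as $h$, and has the same limiting Gramian. It provides the required plan. ∎

## Appendix D. Proof of Proposition 2

Fix $j$ and consider the play under $(\eta,\gamma^j)$. All bounds below are uniform in the rule.

**Step 1: the terminal state.** Zero input costs $O(\kappa)$, and $R^j\succ0$. Hence $\sum_k\mathbb E\|u_k\|^2=O(\kappa)$, and by A1 also $\sum_k\mathbb E\|x_k\|^2=O(\kappa)$.

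Among the last $\lceil\sqrt\kappa\rceil$ stages there is thus a stage $t$ with $\mathbb E\|x_t\|^2=O(\sqrt\kappa)$. Switching to zero input at $t$ would leave a remaining cost of $O(\sqrt\kappa)$. Near-optimality of $\gamma^j$ gives
$$\sum_{k\ge t}\mathbb E\|u_k\|^2=O(\sqrt\kappa+\varepsilon_\kappa\kappa),\qquad\text{and hence}\qquad\mathbb E\|x_{\kappa+1}\|^2=o(\kappa). \tag{11}$$

**Step 2: estimation errors.** Let $\mathbb E_k$ denote conditional expectation given $s_{1:k}$. Put $\hat x_k=\mathbb E_kx_k$, and let $P_k$ be the covariance of $x_k-\hat x_k$.

Past inputs are functions of past signals, so $x_k-\hat x_k=x^o_k-\mathbb E_kx_k^o$. By induction, $s_{1:k}$ is a function of $(y^o_{1:k},\theta)$. Therefore
$$P_k^f\preceq P_k\preceq\operatorname{cov}\{x_k^o\}.$$
For $k\ge2$, the vector $A(x_{k-1}-\hat x_{k-1})+w_{k-1}$ is the orthogonal sum of $x_k-\hat x_k$ and $\hat x_k-\mathbb E_{k-1}\hat x_k$. Consequently,
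$$\operatorname{cov}\{\hat x_k-\mathbb E_{k-1}\hat x_k\}=AP_{k-1}A'+\Sigma_w-P_k. \tag{12}$$

**Step 3: decomposition into trajectories.** Extend $z_k=(\hat x_k,u_k)$ past the horizon by $u_k=0$ for $k>\kappa$ and $\hat x_{k+1}=A\hat x_k+Bu_k$ for $k\ge\kappa$. With the convention $\mathbb E_0:=0$, put
$$z^l_t=(\mathbb E_l-\mathbb E_{l-1})z_{l+t},\qquad1\le l\le\kappa,\quad t\ge0.$$
Then $z_k=\sum_{l\le\min(k,\kappa)}z^l_{k-l}$, and this sum is orthogonal. In particular,
$$\sum_l\mathbb E\|z^l\|_{\ell^2}^2=\sum_k\mathbb E\|z_k\|^2=O(\kappa).$$
Since $\mathbb E_k\hat x_{k+1}=A\hat x_k+Bu_k$, each $z^l$ is almost surely a trajectory.

The matrices
$$\bar P^j=\frac1\kappa\sum_{k=1}^\kappa P_k,\qquad\bar X^j=\frac1\kappa\sum_{l=1}^\kappa\mathbb E\,X(z^l)$$
are bounded. By (10) and (12), $W(\bar X^j)\succeq0$ and
$$W_{11}(\bar X^j)=A\bar P^jA'+\Sigma_w-\bar P^j+O(1/\kappa).$$
Along a subsequence common to all $j$, we obtain $(\bar P^j,\bar X^j)\to(P^j,X^j)\in\Psi$.

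**Step 4: costs.** For any fixed $Q,R\succeq0$, orthogonality gives
$$\begin{aligned}
\sum_{k=1}^\kappa\mathbb E\{\|x_{k+1}\|_Q^2+\|u_k\|_R^2\}
={}&\kappa\operatorname{Tr}\{Q\bar P^j\}+\sum_{k\ge1}\mathbb E\{\|\hat x_k\|_Q^2+\|u_k\|_R^2\}\\
&-\sum_{k>\kappa+1}\mathbb E\|\hat x_k\|_Q^2+O(1).
\end{aligned} \tag{13}$$
The subtracted sum is $o(\kappa)$ by (11). Hence $U_C^j/\kappa\to c^j(P^j,X^j)$ and $U_S^j/\kappa\to c_S^j(P^j,X^j)$.

**Step 5: incentives.** For a type $i$, define
$$(d_k,\delta_k)=-\sum_{l\le\min(k,\kappa)}(\Pi_iz^l)_{k-l}.$$
The whole trajectory $\Pi_iz^l$ is a function of $s_{1:l}$. Thus $\delta_k$ is a Borel function of $s_{1:k}$, and $\gamma^j+\delta$ is an admissible strategy.

Almost surely, $d=\mathcal B\delta$ and $Cd=0$. By induction on the stage, this strategy produces almost surely the same measurements and signals as $\gamma^j$, whatever the rule is. It therefore produces the same estimation errors.

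Its estimate and input at stage $k$ equal $\sum_l(z^l-\Pi_iz^l)_{k-l}$. This sum is still orthogonal, because the bounded linear map $\Pi_i$ commutes with conditional expectation. Apply (13) to this strategy and drop the subtracted sum. By (2) and Lemma 1,
$$U_C^i(\eta,\gamma^j+\delta)\le\kappa J^i(\bar P^j,\bar X^j)+O(1).$$
Comparing with $\gamma^i\in\mathcal R^i_{\varepsilon_\kappa}(\eta)$ and passing to the limit gives $c^i(P^i,X^i)\le J^i(P^j,X^j)$ for every $j\ge1$, including $j=i$.

Comparing with zero input gives $c^i(P^i,X^i)\le\operatorname{Tr}\{Q^i\Sigma^o\}=J^i(P^0,X^0)$. ∎

## Appendix E. Proof of Proposition 3

Let the seed contain independent draws for all plans $j=0,\dots,N$, including those not selected. Let $\mathcal F_k$ be generated by $\nu^o_{1:k}$ and the draws belonging to stages up to $k$. The fresh draw of a block belongs to its first stage. The signals and inputs are adapted to $(\mathcal F_k)$.

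For $j\ge1$, let $\chi_k^j$ indicate that plan $j$ is in use at stage $k$. Put $\chi^0_k=1-\sum_{j\ge1}\chi_k^j$. Each $\chi^j_k$ is constant on blocks and is $\mathcal F_{\underline k}$-measurable.

**Step 1: ideal runs.** For each $j=0,\dots,N$ and in every block, run (7) for plan $j$ with $\nu^o$ in place of $\nu$. Call the results $\zeta^j,\tilde e^j$, and put
$$\hat z_k^j=(\hat x_k^j,\hat u_k^j)=\sum_{0\le t<k-\underline k}h_t^j\zeta^j_{k-t},\qquad
\mathcal G_k^j=\mathcal F_{\underline k}\vee\sigma(\zeta_l^j:\underline k<l\le k).$$
These objects do not depend on the follower's strategy.

In an ideal run, if $\tilde e_{k-1}$ has covariance $\tilde P$, then $a_k$ has covariance $Y$. The range of $M$ lies in that of $Y$, so
$$\operatorname{cov}\{\zeta_k\}=I,\qquad\mathbb E\,a_k\zeta_k'=M,\qquad\mathbb E\,\tilde e_k\zeta_k'=0,\qquad\operatorname{cov}\{\tilde e_k\}=\tilde P.$$
The pair $(\zeta_k,\tilde e_k)$ is jointly Gaussian and is a function of $(\tilde e_{k-1},\nu_k^o,\vartheta_k)$. Induction from the fresh draw gives two facts. First, the $\zeta^j_k$ of a block are independent standard Gaussian vectors, independent of $\mathcal F_{\underline k}$. Second, $\tilde e_k^j$ is independent of $\mathcal G^j_k$.

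The Kalman error $x_k^o-\bar x_k$ is independent of $\mathcal F_k$. Hence
$$e_k^j:=x_k^o-\bar x_k+\tilde e_k^j$$
is centered, is independent of $\mathcal G_k^j$, and has covariance $P_k^f+P^j-P^f\to P^j$.

For any strategy, put $\delta^j=u-\hat u^j$ and $d^j=\mathcal B\delta^j$. Then
$$(x_k,u_k)=(e_k^j+r_k^j,\,0)+\hat z_k^j+(d_k^j,\delta_k^j), \tag{14}$$
where $r^j=x^o+\mathcal B\hat u^j-e^j-\hat x^j$. The process $r^j$ has uniformly bounded second moments. By (1) and (7), within each block it satisfies
$$r^j_{k+1}=Ar^j_k+(L_{k+1}-L)\nu^o_{k+1}.$$
Since $A$ is Schur, $L_k\to L$ and $T\to\infty$, the process $r^j$ is negligible.

**Step 2: the actual run.** We have
$$\nu=\nu^o+\pi,\qquad\pi=\mathcal WC\mathcal B(u-s).$$
The vector $\pi_k$ depends only on inputs and signals before stage $k$.

Consider a block in which plan $j\ge1$ is used. The stacked $\zeta$ in (7) is a causal linear function of the stacked $\nu$, plus a function of the private draws. In the ideal run, both stacks have identity covariance and the draws are independent of $\nu^o$. This linear function therefore has norm at most one. It follows that, on the block,
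$$s-\hat u^j\ \text{is a causal linear function of }\pi,\text{ with }\ell^2\text{ gain at most }\textstyle\sum_t\|h_t^j\|. \tag{15}$$

By (15) and induction within the block, $\chi_k^js_k$ and $\chi_k^ju_k$ are $\mathcal G^j_k$-measurable. The same holds for $j=0$, since the block's signals are then zero. Consequently, $\chi_k^j(d_k^j,\delta_k^j)$ is $\mathcal G_k^j$-measurable. Also, $\chi_k^jd_k^j$ depends only on $\mathcal F_{\underline k}$ and the earlier $\zeta^j_l$ of the block, so it is independent of $\zeta_k^j$.

**Step 3: the review.** Put $\beta=\kappa^{2/3}$. By Kolmogorov's inequality,
$$\max_{t\le\kappa}\Big|\sum_{k\le t}(\|\nu_k^o\|^2-n)\Big|\le\beta/2 \tag{16}$$
except with probability at most $8n\kappa/\beta^2$.

Since $\pi$ is predictable, the process
$$\exp\Big(-\tfrac12\sum_{k\le t}\pi_k'\nu_k^o-\tfrac18\sum_{k\le t}\|\pi_k\|^2\Big)$$
is a nonnegative martingale of mean one. It stays below $e^\beta$ except with probability at most $e^{-\beta}$.

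Let $\mathcal E$ be the event that both bounds hold. Its probability tends to one uniformly over strategies. On $\mathcal E$, the statistic in (6) is at least $\frac12\sum_{k\le t}\|\pi_k\|^2-\frac92\beta$.

Let $\tau$ be the last review stage by which no alarm has been raised, or $0$ if there is none. On $\mathcal E$ we obtain $\sum_{k\le\tau}\|\pi_k\|^2\le11\beta$. Now
$$Cd^j=\mathcal W^{-1}\pi+C\mathcal B(s-\hat u^j).$$
By causality and (15), on $\mathcal E\cap\{\hat\jmath=j\}$ we have
$$\sum_{k\le\tau}\|Cd_k^j\|^2\le c\Big(\beta+\sum_{k\le T}\|\hat u_k^j\|^2\Big),$$
with $c$ independent of $\kappa$ and of the strategy. The right side has expectation $o(\kappa)$.

For $j\ge1$, put $\psi_k^j=\chi_k^j\mathbf 1_{\mathcal E}\mathbf 1_{\{k\le\tau\}}$. No plan $j\ge1$ is used after stage $\tau+T$. Hence
$$\psi^jCd^j\text{ is negligible},\qquad\bar{\mathbb E}(\chi^j-\psi^j)\le\mathbb P(\mathcal E^c)+T/\kappa\to0. \tag{17}$$

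**Step 4: reduction to stealthy trajectories.** Take any sequence of strategies of type $i$ with $U_C^i=O(\kappa)$. Then $u$, $\delta^j$ and $d^j$ have bounded power.

Put $\zeta^j_{k,t}=\chi_k^j\zeta^j_{k-t}$ if $t<k-\underline k$, and $\zeta^j_{k,t}=0$ otherwise. By a diagonal argument, pass to a subsequence along which the following limits exist for all $j$ and $t$:
$$p_j=\lim\bar{\mathbb E}\chi^j,\qquad
b_j=\lim\bar{\mathbb E}\,\chi^j\big(\|d^j\|_{Q^i}^2+\|\delta^j\|^2_{R^i}\big),\qquad
D_t^j=\lim\bar{\mathbb E}\begin{bmatrix}d_k^j\\ \delta_k^j\end{bmatrix}(\zeta^j_{k,t})'.$$

By Step 1, the entries of the processes $\zeta^j_{\cdot,t}$, $t\ge0$, are mutually orthogonal under $\bar{\mathbb E}$. Each has squared norm at most $\bar{\mathbb E}\chi^j$. Bessel's inequality and Fatou's lemma show that $D^j=(D_t^j)_{t\ge0}$ is square-summable and that
$$\|D^j\|_i^2\le p_jb_j. \tag{18}$$

We claim that, for $j\ge1$, the columns of $D^j$ lie in $\mathcal N$. Write $D_t^x,D_t^u$ for the two blocks of $D_t^j$.

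- We have $D_0^x=0$ by the last sentence of Step 2.
- We have $D_{t+1}^x=AD_t^x+BD_t^u$. Indeed, $d^j_{k+1}=Ad^j_k+B\delta^j_k$, and $\zeta^j_{k+1,t+1}=\zeta^j_{k,t}$ unless $k$ ends a block. The ends of blocks form a fraction $O(1/T)$ of the stages. By Cauchy–Schwarz, they contribute $O(T^{-1/2})$.
- We have $CD_t^x=0$. Split $\chi^j$ into $\psi^j$ and $\chi^j-\psi^j$. The first contribution vanishes by (17) and Cauchy–Schwarz. The second vanishes by (17) and Hölder's inequality with exponents $(2,4,4)$, since $d^j$ has bounded power and $\zeta^j$ has bounded fourth moments.

This proves the claim. With (18), it gives
$$|\langle h^j,D^j\rangle_i|=|\langle\Pi_ih^j,D^j\rangle_i|\le\|\Pi_ih^j\|_i\sqrt{p_jb_j}. \tag{19}$$
This also holds for $j=0$, because $h^0=0$.

Now expand the cost using (14). The terms containing $r^j$ vanish in the limit. The cross terms containing $e^j$ are zero by Steps 1 and 2. Finally, $\chi_k^j\hat z_k^j=\sum_th_t^j\zeta^j_{k,t}$, and absolute summability of $h^j$ allows us to pass to the limit term by term. We obtain
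$$\lim\bar{\mathbb E}\,\chi^j\big(\|x\|^2_{Q^i}+\|u\|^2_{R^i}\big)=p_jc^i(P^j,X^j)+2\langle h^j,D^j\rangle_i+b_j.$$

Sum over $j$, and note that $U_C^i\ge\kappa\bar{\mathbb E}(\|x\|^2_{Q^i}+\|u\|^2_{R^i})-O(1)$. By (19) and Lemma 1, along the subsequence,
$$\liminf\frac{U_C^i}{\kappa}\ge\sum_{j=0}^N\Big[p_jJ^i(P^j,X^j)+\big(\sqrt{b_j}-\sqrt{p_j}\,\|\Pi_ih^j\|_i\big)^2\Big]. \tag{20}$$
The $p_j$ are nonnegative and sum to one. Applying (20) to strategies within $1$ of the infimum, along a subsequence realizing the lower limit, proves (b).

**Step 5: convergence of the costs.** Suppose that
$$\bar{\mathbb E}\chi^i\to1\qquad\text{and}\qquad\chi^j\delta^j\text{ is negligible for every }j. \tag{21}$$
We have
$$\delta^i=\sum_j\chi^j\delta^j+\sum_{j\ne i}\chi^j(\hat u^j-\hat u^i),$$
and the $\hat u^j$ have bounded fourth moments. Thus $\delta^i$ is negligible. By A1, $d^i$ is negligible as well, and $\mathbb E\|x_{\kappa+1}\|^2=o(\kappa)$. Equation (14) with $j=i$ then gives
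$$U_C^i/\kappa\to c^i(P^i,X^i),\qquad U_S^i/\kappa\to c_S^i(P^i,X^i).$$
It remains to verify (21) in cases (a) and (c).

For the compliant strategy, $y_{\ell+2}=y^o_{\ell+2}+i\kappa^{1/4}CA^\ell Bb$, so $\mathbb P(\hat\jmath=i)\to1$. The process $\pi$ is deterministic, with $\sum_k\|\pi_k\|^2=O(\sqrt\kappa)=o(\beta)$. By (16) and Kolmogorov's inequality for $\sum_k\pi_k'\nu_k^o$, the probability of an alarm tends to zero. Each $\chi^j\delta^j$ has total energy $O(\sqrt\kappa)$: for $j\ge1$ this follows from (15), and for $j=0$ it is the energy of the initial pulse. This proves (21), and hence (a).

In case (c), part (a) and $g^i(X^i)=0$ give $\limsup U_C^i/\kappa\le J^i(P^i,X^i)$. Along any subsequence as in Step 4, inequality (20) first forces $p_i=1$. Since $\Pi_ih^i=0$, it then forces $b_j=0$ for all $j$. As $R^i\succ0$, this is (21). Every subsequence has a further subsequence of this kind, which proves (c). ∎

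## Appendix F. Proof of Theorem 1

The feasible set of (5) is closed, and it contains the menu in which every item is silence.

It is also bounded. The inequality $W_{11}(X)\succeq0$ gives $P\preceq APA'+\Sigma_w$, and hence $P\preceq\Sigma^o$. The constraints with $j=0$ bound $\operatorname{Tr}X^i_{uu}$. For plans, stability of $A$ and of the $A_i$ gives
$$\operatorname{Tr}X\le c\big(\operatorname{Tr}W_{11}(X)+\operatorname{Tr}X_{uu}\big),$$
with $c$ depending only on the data. Proposition 1 extends this bound to $\Psi$. Thus the minimum is attained.

**(i)** Take a subsequence realizing the lower limit. For each horizon, choose a rule and responses whose worst-case cost per stage is within $1/\kappa$ of $\underline V_\kappa(\varepsilon_\kappa)$. Proposition 2 gives the bound.

**(ii)** Fix $\varepsilon,\varepsilon'>0$. By Proposition 1, an optimal menu can be approximated by plans with $\Pi_jh^j=0$. Choose them so that the objective is at most $\mu^*+\varepsilon'$ and each scalar constraint in (5) is violated by at most $\varepsilon/2$.

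By Proposition 3(a) and (b), for large $\kappa$ the compliant strategy of each type belongs to $\mathcal R^i_\varepsilon(\eta^\kappa)$. Hence $\limsup_\kappa\underline V_\kappa(\varepsilon)\le\mu^*+\varepsilon'$. Let $\varepsilon'\to0$.

For the last assertion, choose increasing horizons $\kappa_t$ such that $\underline V_\kappa(1/t)\le\mu^*+1/t$ for all $\kappa\ge\kappa_t$. The function $\underline V_\kappa$ is nonincreasing. Together with (i), this gives convergence for every $\varepsilon_\kappa\to0$ that is at least $1/t$ on $\kappa_t\le\kappa<\kappa_{t+1}$.

**(iii)** Fix $\varepsilon'>0$. Mixing an optimal menu with a strictly feasible one gives a strictly feasible menu with objective below $\mu^*+\varepsilon'$. Approximate it by plans with $\Pi_jh^j=0$, closely enough to preserve all these strict inequalities.

Proposition 3(c) applies to every sequence of responses, and therefore to their supremum. Hence $\limsup_\kappa\overline V_\kappa(\varepsilon_\kappa)\le\mu^*+\varepsilon'$. Let $\varepsilon'\to0$, and combine with (i) and $\underline V_\kappa\le\overline V_\kappa$. ∎

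## Appendix G. Proof of Corollary 1

For $j=0,\dots,N$, let $z^j$ be the matrix-valued trajectory that starts at $L$ and uses the feedback $-K^j$. For $j\ge1$, use the plan $(P^f,z^j)$.

The trajectory $z^i$ is the unique minimizer of $\|\cdot\|_i$ among trajectories starting at $L$. In particular, $\Pi_iz^i=0$.

For $1\le j\ne i$, the trajectory $z^j-\Pi_iz^j$ starts at $L$ and has the same outputs as $z^j$. By hypothesis it differs from $z^i$. Equation (2) and Lemma 1 then give $J^i(P^j,X^j)>c^i(P^i,X^i)$.

For silence, the identity $\Sigma^o-P^f=\sum_tA^tLL'(A')^t$ gives
$$J^i(P^0,X^0)=\operatorname{Tr}\{Q^iP^f\}+\|z^0\|_i^2>c^i(P^i,X^i),$$
because $z^0\ne z^i$.

Under perfect measurements, $C=I$ and $L$ is invertible. The terms with $t=1$ then distinguish the sequences. ∎
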